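# An omnibus goodness-of-fit test for the logistic propensity score model under nonignorable missing data, without an outcome model or an instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Xu, Tian and Li (2026) gave a bootstrap test of the logistic propensity score model for nonignorable missing data. It needs an instrument and a parametric outcome model, its size is asymptotic, and its consistency is proved only when one scalar discrepancy is nonzero. We construct a test that needs neither an instrument nor an outcome model. Given any bound on the tails of the outcome, it controls the type I error at every sample size. Its type II error decays exponentially against every observed-data law that the logistic model cannot generate. A finite mean suffices for asymptotic validity, and some tail condition is necessary. We also find the minimax separation rate against smooth alternatives, which has three regimes. The rate is exact up to constants for bounded outcomes and for exponential and polynomial tail bounds. The proposed test attains it within a logarithmic factor without knowing the smoothness.

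## 1 Introduction

Consider an outcome $Y$ that is recorded only when a binary indicator $R$ equals one, and covariates $X$ that are always recorded. When missingness is nonignorable, the propensity score $\pi_t(x,y)=\Pr(R=1\mid X=x,Y=y)$ depends on $y$. The usual model for it is
$$
\pi_\theta(x,y)=\frac1{1+\exp\{\alpha+\beta^\top r(x)+\gamma y\}},\qquad \theta=(\alpha,\beta^\top,\gamma)^\top\in\mathbb R^{m+2},\tag{1}
$$
with $r$ known. We study how well (1) can be tested when the law of $Y$ is not modelled.

The closest work is Cheng et al. (2026), who also review earlier tests of related models. They assume an instrument, a parametric law for $Y$ given $X$ and $R=1$, and eleven regularity conditions. Their Theorem 3 shows that a bootstrap test based on squared residuals has asymptotically correct size. It is consistent if
$$
\Delta=E[\{R-\pi^*(X)\}\{1-2\pi^*(X)\}]\ne0,
$$
where $\pi^*$ is the limit of the fitted marginal response probability. This condition can fail under misspecification, as Example 1 shows.

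Model (1) is equivalent to a conditional moment restriction on the inverse probability weight (D'Haultfœuille, 2010; Ai et al., 2020). Omnibus tests of such restrictions are given by Escanciano (2026) and, without point identification, by Li et al. (2026). Horowitz and Spokoiny (2001) and Breunig and Chen (2024) give rate-optimal tests in related regression problems. These results are asymptotic and need at least a square-integrable residual. Under (1), that amounts to an exponential moment of the partly unobserved outcome.

We improve Theorem 3 of Cheng et al. in three ways. First, we replace the instrument and the outcome model by a marginal tail bound, which is vacuous for binary outcomes. We obtain finite-sample validity and consistency against every detectable alternative, even when the weights have infinite variance. Second, we show that a finite mean can replace the known bound, and that some tail condition is unavoidable. Third, we determine the minimax separation rate, which quantifies the price of leaving the outcome unmodelled.

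Several ideas come from earlier work. The statistic uses betting supermartingales (Waudby-Smith and Ramdas, 2024), averaged over random sets of cells as in the likelihood mixtures of Ingster and Suslina (2003). The three regimes parallel those of tolerant testing, which Canonne et al. (2022) and Kania et al. (2025) found up to logarithms for a ball around a known distribution. Here the tolerance arises from unseen outcomes and is one-sided, the null is composite and may be unidentified, and we obtain the exact logarithmic factor. That step uses polynomial approximation and moment matching in the manner of Lepski et al. (1999) and Cai and Low (2011). The impossibility argument follows Bahadur and Savage (1956) and Dembo and Peres (1994).

Section 2 gives the test and its properties, Section 3 gives examples, and Section 4 discusses limitations. The Appendix contains the proofs.

## 2 Main results

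### 2.1 Problem setup

We observe $n$ independent copies of $(RY,R,X)$, whose law is denoted by $P$. After a one-to-one transformation of each coordinate, we may take $X\in[0,1]^d$. The covariate law and the measurable function $r$ are arbitrary. As in Condition 2 of Cheng et al., $\theta$ ranges over a compact set $\Theta$. We put $\Gamma=\max_\Theta|\gamma|$, suppose $\Gamma>0$, and test
$$
H_0:\ \pi_t\in\{\pi_\theta:\theta\in\Theta\}.
$$

Let $w_\theta(x)=\pi_\theta(x,0)$, and define the observable residual
$$
Z_\theta=w_\theta(X)\Big\{\frac R{\pi_\theta(X,Y)}-1\Big\}=R\{1-w_\theta(X)\}e^{\gamma Y}-(1-R)w_\theta(X).
$$
It satisfies $-1\le Z_\theta\le Re^{\Gamma|Y|}$, so $\delta_\theta(x)=E(Z_\theta\mid X=x)\in[-1,\infty]$ is well defined.

The law $P$ can be generated with propensity score $\pi_\theta$ if and only if $\delta_\theta(X)=0$ almost surely. Necessity follows by conditioning on $(X,Y)$. Conversely, if $\delta_\theta=0$, then $P(R=1,dx,dy)/\pi_\theta(x,y)$ is a law for $(X,Y)$ with the correct covariate marginal, and together with $\pi_\theta$ it reproduces $P$.

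We call $P$ *detectable* if $\Pr\{\delta_\theta(X)\neq0\}>0$ for every $\theta\in\Theta$. These are exactly the observed-data laws that contradict $H_0$.

**Assumption 1.** Under $H_0$, $\Pr(|Y|\ge t)\le G(t)$ for all $t\ge0$. Here $G:[0,\infty)\to[0,1]$ is known and nonincreasing, $G(1)=1$, and $G(t)\to0$ as $t\to\infty$.

The function $G$ may decay arbitrarily slowly. For a binary outcome we take $G(t)=1(t\le1)$. Let $\mathcal P_0$ be the set of observed-data laws generated under $H_0$ and Assumption 1.

### 2.2 Proposed test

Let $\mathcal A_k$ be the partition of $[0,1]^d$ into $2^{kd}$ dyadic cubes. For $\lambda,\eta\in(0,1/2]$, put
$$
\mu=\eta\lambda,\qquad \tau(\mu)=G\big[\Gamma^{-1}\log\{1/(2\mu)\}\big].
$$
For the first $N$ observations, define
$$
S_N(\theta;k,\lambda,\eta)=e^{-N\mu\tau(\mu)}\prod_{i\le N}\max(1-\mu Z_{\theta i},\tfrac12)\prod_{A\in\mathcal A_k}\Big\{1-\eta+\eta\prod_{i\le N:\,X_i\in A}(1+\lambda Z_{\theta i})\Big\}.\tag{2}
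$$

The product over cells looks for regions where $\delta_\theta>0$. It needs no tail condition, because $Z_\theta\ge-1$. The first product looks for a negative overall mean, using the smaller stake $\mu$, and only this part requires Assumption 1. The two checks suffice because $\delta_\theta\le0$ and $E\delta_\theta(X)\ge0$ force $\delta_\theta=0$.

Let $\mathcal G_n$ consist of the triples $(k,2^{-i},2^{-j})$ with $1\le i,j,k\le\lceil\log_2(n+1)\rceil$. We reject $H_0$ at level $a$ when
$$
U_n=\max_{N\le n}\ \inf_{\theta\in\Theta}\ \frac1{|\mathcal G_n|}\sum_{(k,\lambda,\eta)\in\mathcal G_n}S_N(\theta;k,\lambda,\eta)\ \ge\ \frac1a.\tag{3}
$$

### 2.3 Size and consistency

**Theorem 1.**

(i) [Finite-sample size] For all $n\ge1$, $a\in(0,1)$ and $P\in\mathcal P_0$, we have $\Pr(U_n\ge1/a)\le a$. This also holds with any other nonrandom finite set of triples in place of $\mathcal G_n$.

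(ii) [Omnibus consistency] For every detectable $P$, there is $c>0$ such that $\Pr(U_n\le e^{cn})\le e^{-cn}$ for all large $n$.

Part (ii) places no moment, smoothness or identification condition on the alternative.

When no tail bound is known, let $\tilde U_n$ be the statistic (3) computed with $G(t)=\min(1,\sqrt{\log n}/t)$.

**Theorem 2.**

(i) [A finite mean suffices] If $H_0$ holds and $E|Y|<\infty$, then $\Pr(\tilde U_n\ge n)\to0$. If $P$ is detectable and $E(Re^{\gamma Y})<\infty$ for all $\theta\in\Theta$, then $\Pr(\tilde U_n\ge n)\to1$.

(ii) [Some tail condition is necessary] Suppose a sequence of tests is consistent against every detectable law with bounded $RY$. Then there is a law satisfying $H_0$ under which its rejection probability has limit superior one.

Part (i) also strengthens the bootstrap test of Cheng et al. directly. Reject when their test rejects or when $\tilde U_n\ge n$. Under their conditions and $E|Y|<\infty$, this test has limiting size exactly $a$. Its power is never below theirs, and it is consistent against the alternatives in (i) whether or not $\Delta=0$.

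### 2.4 Minimax properties

Fix $s>d/4$ and $M>1$, and put $\kappa=2s/(4s+d)$. Let $\mathcal P_1(\epsilon)$ be the set of laws that satisfy Conditions 1–3 of Appendix A.2 and
$$
\inf_{\theta\in\Theta}\int|\delta_\theta(x)|\,dx\ge\epsilon.
$$
The conditions require a covariate density bounded above and below, sub-Gaussian observed outcomes, and $L_1$-smoothness $s$ of $\delta_\theta$. They restrict only the alternatives. Tests must still be valid on all of $\mathcal P_0$.

The tail bound enters the rate through
$$
h(u)=\sup_{t\ge0}\min\{G(t),ue^{\Gamma t}\},\qquad h_n=h(1/n).
$$
Roughly, $h_n$ is the largest share of a null population that can be expected to supply no respondent to a sample of size $n$. Note that $h(u)\to0$ as $u\to0$. For $\ell\ge1$, let
$$
b=\max\{h(\ell/n),\sqrt{\ell/n}\},\qquad \epsilon_n(\ell)=\max\{b,(b/\sqrt n)^\kappa\}.\tag{4}
$$

**Theorem 3.** Let $r$ be bounded and $a,a'\in(0,1)$. There is a constant $D$ such that, for all large $n$, the test (3) has power at least $1-a'$ throughout $\mathcal P_1\{D\epsilon_n(\log\log n)\}$. If $s$ and $M$ are known, $\mathcal G_n$ can be replaced by a single triple for which the same holds on $\mathcal P_1\{D\epsilon_n(1)\}$.

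The benchmark for these rates is
$$
\epsilon_n^*=\max\Big\{n^{-\kappa},\ \Big(\frac{h_n}{\sqrt n\,\log^{3/2}n}\Big)^{\kappa},\ h_n\Big\}.\tag{5}
$$

**Theorem 4.** Let $r$ have $\lfloor s\rfloor+1$ continuous derivatives on $[0,1]^d$, let $M$ be sufficiently large, and let $a,a'\in(0,1)$. There are constants $c,D>0$ such that the following hold for all large $n$.

(i) [Lower bound] Every test of level $a$ on $\mathcal P_0$ has power at most $a+a'$ at some law in $\mathcal P_1(c\epsilon_n^*)$.

(ii) [Attainment] Suppose that either $h_n=O(n^{-1/2})$, or $h_n\ge n^{-1/2+\zeta}$ eventually for some $\zeta>0$. Then some, possibly randomized, test of level $a$ on $\mathcal P_0$ has power at least $1-a'$ throughout $\mathcal P_1(D\epsilon_n^*)$.

For every $G$, we have $\epsilon_n(1)\le(\log n)^{3/4}\epsilon_n^*$ and $\epsilon_n(\ell)\le\ell\epsilon_n(1)$. Thus (3) is always minimax up to logarithms, although it uses neither $s$ nor $M$.

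## 3 Examples

**Example 1 (a detectable alternative with $\Delta=0$).** Let $X_1,X_2,X_3$ be independent symmetric signs and $r(x)=(x_1,x_2)^\top$. Among respondents, let $Y$ be Bernoulli with mean $q(x_3)$, where $\operatorname{logit}q(x_3)=\xi_0+\xi_1x_3$ and $\xi_1\ne0$. Choose an interior parameter value with $\beta_2=0$, and let $\pi^*(x_1,x_3)$ be its marginal response probability. Now set
$$
\Pr(R=1\mid x)=\pi^*(x_1,x_3)+\varepsilon x_1x_2
$$
for a small $\varepsilon\ne0$. The two equations
$$
\frac1{\Pr(R=1\mid x)}=\frac{1-q(x_3)}{\pi_t(x_1,x_2,0)}+\frac{q(x_3)}{\pi_t(x_1,x_2,1)},\qquad x_3=\pm1,
$$
determine a propensity score free of $x_3$. Hence $X_3$ is an instrument, and the outcome model is correct.

The perturbation is orthogonal to $x_2$ and to all functions of $(x_1,x_3)$, so the expected likelihood score still vanishes at the chosen parameter. That parameter is the unique, nondegenerate maximizer of the expected log-likelihood at $\varepsilon=0$. By compactness it remains the maximizer for small $\varepsilon$. Therefore $\Delta=\varepsilon E\{X_1X_2(1-2\pi^*)\}=0$.

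However, the effect of $x_2$ on the response probability changes sign with $x_1$. No $\pi_\theta$ can produce this with the given law for respondents. So $P$ is detectable and Theorem 1(ii) applies.

**Example 2 (exponential tails).** Let $G(t)=\min(1,M_0e^{-\vartheta t})$ with $M_0\ge e^\vartheta$, and put $\rho=\vartheta/(\vartheta+\Gamma)$. Then $h(u)\asymp u^\rho$, and the minimax rate is
$$
\epsilon_n^*\asymp\begin{cases}n^{-\kappa},&\vartheta\ge\Gamma,\\ (n^{1/2+\rho}\log^{3/2}n)^{-\kappa},& s\Gamma/(s+d)<\vartheta<\Gamma,\\ n^{-\rho},&0<\vartheta\le s\Gamma/(s+d).\end{cases}
$$
The first line is the classical complete-data rate, and it also holds for bounded and sub-Gaussian outcomes. In this regime the test (3) attains $(\sqrt{\log\log n}/n)^\kappa$, the adaptive rate of Horowitz and Spokoiny (2001).

**Example 3 (polynomial tails).** If $G(t)=\min(1,M_0t^{-p})$ with $M_0\ge1$ and $p>0$, then $\epsilon_n^*\asymp\epsilon_n(\log\log n)\asymp(\log n)^{-p}$. The test (3) is therefore rate-optimal for every $s>d/4$.

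## 4 Conclusion

A bound on the tails of the outcome is enough to test the logistic propensity score model against all detectable alternatives. The bound determines the attainable power through the single quantity $h_n$.

Some limitations remain. The test (3) can be conservative, and we have not studied its numerical performance. The infimum over $\Theta$ is a nonconvex problem, although any lower bound for it preserves validity. The rate results assume $s>d/4$. When $h_n$ meets neither condition of Theorem 4(ii), our upper and lower bounds may differ by a factor of up to $(\log n)^{3/4}$.

# Appendix

## A Preparation and regularity conditions

### A.1 Preparation

The letters $c$ and $C$ denote positive constants that may change from line to line. In Appendices D and E they do not depend on $n$, $P$, $\theta$ or $D$, and $n$ is taken large. We write $1_A$ for $1(X\in A)$.

Since $\log(1-z)\ge-z-z^2$ for $z\le1/2$ and $\log2<3/4$,
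$$
\log\max(1-z,\tfrac12)\ge-z-\min(z^2,|z|),\qquad z\ge-1.\tag{6}
$$

Under $H_0$ with true value $\theta_0$, we have $E(RZ_{\theta_0}\mid X,Y)=w_{\theta_0}(1-\pi_{\theta_0})\le1$. Assumption 1 then gives
$$
E\{RZ_{\theta_0}1(|Y|\ge t)\}\le G(t).\tag{7}
$$
By the definition of $h$,
$$
ue^{\Gamma t}>h(u)\quad\Longrightarrow\quad G(t)\le h(u).\tag{8}
$$

For independent centred variables and $p\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$
\Big\|\sum_j\xi_j\Big\|_p\le C_p\Big(\sum_j\|\xi_j\|_p^2\Big)^{1/2}.\tag{9}
$$

We regard the data as the start of an infinite sample. If the sample size is Poisson with mean $n'$, sums over different cells are independent. A sum $\sum_if_i$ then has $j$th cumulant $n'Ef^j$, and $E\exp(\sum_if_i)=\exp\{n'E(e^f-1)\}$.

### A.2 Regularity conditions

These conditions define $\mathcal P_1(\epsilon)$ and are used only in Theorems 3 and 4. Put $\bar s=\lfloor s\rfloor+1$. Let $\omega(f,t)$ be the supremum, over steps of length at most $t$, of the $L_1$ norm of the $\bar s$th finite difference of $f$ within $[0,1]^d$.

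**Condition 1.** $X$ has a density with values in $[1/M,M]$.

**Condition 2.** $E\{R\exp(Y^2/M)\mid X\}\le M$.

**Condition 3.** $\omega(\delta_\theta,t)\le Mt^s$ for all $t>0$ and $\theta\in\Theta$.

Condition 3 covers Hölder and Sobolev balls of order $s$.

Fix a cube $\Theta^+\supset\Theta$ and a $1/n$-net $\Theta_n\subset\Theta$ with $O(n^{m+2})$ points. Let
$$
\bar Z=1+\sup_{\theta\in\Theta^+}(|Z_\theta|+\|\nabla_\theta Z_\theta\|).
$$
For bounded $r$ we have $\bar Z\le Ce^{C|RY|}$. Conditions 1 and 2 therefore imply, for every $p\ge1$,
$$
E(\bar Z^p1_A)\le C_p2^{-kd},\qquad A\in\mathcal A_k.\tag{10}
$$

## B Proof of Theorem 1

For a union $B$ of cells of $\mathcal A_k$, put
$$
e_B(\theta)=e^{-\mu\tau(\mu)}\max(1-\mu Z_\theta,\tfrac12)(1+\lambda1_BZ_\theta).
$$
Then $\log e_B\ge-2$. Expanding (2) shows that $S_N$ is the average of $\prod_{i\le N}e_{Bi}$ when each cell enters $B$ independently with probability $\eta$. Each $B$ has weight at least $\eta^{|\mathcal A_k|}$.

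**Part (i).** For $\lambda'\in\{0,\lambda\}$ and $z\ge-1$, checking $\mu z\le1/2$ and $\mu z>1/2$ separately gives
$$
\max(1-\mu z,\tfrac12)(1+\lambda'z)\le1+(\lambda'-\mu)z+(\mu z-\tfrac12)_+.
$$
At $z=Z_{\theta_0}$ and $\lambda'=\lambda1_B$, the linear term has mean zero. The event $\mu Z_{\theta_0}>1/2$ requires $R=1$ and $e^{\Gamma|Y|}>1/(2\mu)$. By (7), the last term therefore has mean at most $\mu\tau(\mu)$.

Hence $Ee_B(\theta_0)\le1$. The average of $S_N(\theta_0;\cdot)$ over the triples is thus a nonnegative supermartingale in $N$ that starts at one. By Ville's inequality, it ever reaches $1/a$ with probability at most $a$. Its running maximum bounds $U_n$ from above.

**Part (ii).** Fix $\theta\in\Theta$. One of the following holds:

- (a) $EZ_\theta<0$;
- (b) $E(Z_\theta1_A)\in(0,\infty]$ for some dyadic cell $A$.

Otherwise, at each level the cell integrals are nonpositive and have a nonnegative sum. They then all vanish, so $\delta_\theta=0$, contrary to detectability.

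In case (a), $Z_\theta$ is integrable. Take $k=1$, $\lambda=1/2$ and $B=\emptyset$. By (6) and dominated convergence, as $\eta\to0$,
$$
\mu^{-1}E\log e_B(\theta)\ge-EZ_\theta-E\min(\mu Z_\theta^2,|Z_\theta|)-\tau(\mu)\ \longrightarrow\ -EZ_\theta>0.
$$

In case (b), take $B=A$. Since $\lambda^{-1}\log(1+\lambda Z_\theta)\ge-2$, Fatou's lemma gives a dyadic $\lambda$ with $E\log(1+\lambda1_AZ_\theta)>0$. A second application, as $\eta\to0$, gives $E\log e_B(\theta)>0$ for small dyadic $\eta$. This remains true if $\tau$ is replaced by $1$.

In both cases we have a fixed triple and a set $B$ with $E\log e_B(\theta)>0$. By continuity in $\theta$ and monotone convergence, there are a neighbourhood $O$ of $\theta$ and a constant $C$ such that $\min\{C,\inf_O\log e_B\}$ has positive mean. This variable is bounded. Hoeffding's inequality gives
$$
\inf_O\log S_n\ge cn+|\mathcal A_k|\log\eta
$$
except with probability $e^{-cn}$.

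Finitely many such neighbourhoods cover $\Theta$. Their triples belong to $\mathcal G_n$ for large $n$, and $\log|\mathcal G_n|=o(n)$. The claim follows after decreasing $c$. ∎

## C Proof of Theorem 2

**Part (i).** Under $H_0$, Markov's inequality verifies the chosen tail bound once $\sqrt{\log n}\ge\max(1,E|Y|)$. Theorem 1(i) then gives $\Pr(\tilde U_n\ge n)\le1/n$.

Under the alternative, case (b) of Appendix B is unchanged, since $\tau\le1$. For case (a), note that $\sup_\Theta Z_\theta$ is integrable, because $e^{\gamma Y}$ is largest at one of the two extreme values of $\gamma$. By dominated convergence, there are a neighbourhood $O\subset\Theta$ of $\theta$ and $\mu_0>0$ such that $Z^O=\sup_OZ_{\theta'}$ satisfies
$$
E\big[Z^O+\min\{\mu_0(Z^O)^2,|Z^O|\}\big]<0.
$$

Take $k=1$, $\lambda=1/2$ and a dyadic $\eta\asymp n^{-1/2}$. Then $\mu\le\mu_0$ eventually, and $\tau(\mu)=O(1/\sqrt{\log n})$. Keep only the term $B=\emptyset$, whose weight is at least $2^{-2^d}$. Inequality (6) and the law of large numbers give $\inf_O\log S_n\ge c\sqrt n$ with probability tending to one. A finite cover of $\Theta$ finishes the argument.

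**Part (ii).** Fix $\theta_0\in\Theta$ with $|\gamma_0|=\Gamma$, and let $X$ be uniform. Consider the spaces of $(\alpha,\beta)$ for which $\alpha+\beta^\top r$ vanishes almost everywhere outside $[0,2^{-j}]^d$. They decrease in $j$, so they stabilize. Hence there is a cube $A$ such that any such function vanishing almost everywhere outside $A$ vanishes almost everywhere.

Let $y_i=t_i\operatorname{sign}(\gamma_0)$, where $1=t_1<t_2<\cdots$ are chosen below. Put $Y=0$ when $X\notin A$. When $X\in A$, put $Y=y_i$ with probability $2^{-i}$. Let $Q$ be the observed-data law under $\pi_{\theta_0}$. Let $P_k$ be the same law, except that units with $Y=y_i$, $i>k$, never respond. It depends only on $t_1,\dots,t_k$.

Each $P_k$ is detectable. Indeed, $\delta_\theta=0$ outside $A$ forces $w_\theta=w_{\theta_0}$ there, and hence almost everywhere. Then $\pi_\theta(x,y_i)\ge\pi_{\theta_0}(x,y_i)$. On $A$ this gives $E(R/\pi_\theta\mid X)\le\sum_{i\le k}2^{-i}<1$.

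Given $t_1,\dots,t_k$, choose $n_k>n_{k-1}$ at which the power against $P_k$ exceeds $1-1/k$. Then choose $t_{k+1}$ so that $\int\pi_{\theta_0}(x,y_{k+1})\,dx\le1/(kn_k)$. Samples of size $n_k$ from $Q$ and $P_k$ are within $1/k$ in total variation. The rejection probability under $Q$ at $n_k$ therefore exceeds $1-2/k$. ∎

## D Proof of Theorem 3

### D.1 Two lemmas

The first lemma shows that cell averages retain a smooth signal. It is a weighted $L_1$ version of a known device; see Arias-Castro et al. (2018).

**Lemma 1.** There is $k_0$ such that, for $P\in\mathcal P_1(\epsilon)$, $\theta\in\Theta$ and $k\ge k_0$,
$$
\sum_{A\in\mathcal A_k}|E(Z_\theta1_A)|\ge c\epsilon-C2^{-ks}.
$$

*Proof.* For integrable $f$ and $j\ge0$, there is a function $g$, polynomial of coordinate degree below $\bar s$ on each cube of $\mathcal A_j$, with $\int|f-g|\le C\omega(f,2^{-j})$ (DeVore and Popov, 1988). Apply this to $f=\delta_\theta$ with $j=k-k_0$.

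On a cube $A'\in\mathcal A_j$, equivalence of norms on polynomials gives $\sup_{A'}\|\nabla g\|\le C2^j\sup_{A'}|g|$. For a large fixed $k_0$, there is thus a subcell $A\in\mathcal A_k$ on which $g$ has constant sign and $|g|\ge\sup_{A'}|g|/2$. By Condition 1,
$$
|E\{g(X)1_A\}|\ge M^{-1}2^{-k_0d-1}\int_{A'}|g|.
$$
Sum over $A'$, and replace $g$ by $\delta_\theta$ on both sides at a cost of $C2^{-ks}$. ∎

Define
$$
\varphi(z)=\log(1-\eta+\eta e^z),\qquad H(u)=\begin{cases}u^2,&|u|\le1,\\2|u|-1,&|u|>1.\end{cases}
$$
The function $H$ is convex and 2-Lipschitz. Write $\bar u$ for $u$ clipped to $[-1,1]$.

**Lemma 2.** With $c_0=e^{-6}/4$, for all $\eta\in(0,1/2]$ and all real $z,u$,
$$
\varphi(z+u)-\eta u\ge\varphi(z)+c_0\eta H(u)+\{\varphi'(z)-\eta\}\bar u-5\eta\bar u^2|z|e^{|z|}.
$$

*Proof.* Put $\Phi(z)=\varphi(z)-\eta z$. The claim is
$$
\Phi(z+u)\ge\Phi(z)+\Phi'(z)\bar u+c_0\eta H(u)-5\eta\bar u^2|z|e^{|z|}.
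$$
We have $\Phi(0)=\Phi'(0)=0$ and $\Phi''(z)=\eta(1-\eta)e^z/(1-\eta+\eta e^z)^2$. Thus $0\le\Phi''(z)\le2\eta e^{|z|}$ everywhere, and $\Phi''\ge2c_0\eta$ on $[-2,2]$.

If $|u|\le1$ and $|z|\le1$, Taylor's theorem gives the claim. If $|u|\le1$ and $|z|>1$, convexity gives it, because the last two terms have a nonpositive sum.

If $|u|>1$, use $\Phi\ge c_0\eta H$ to obtain $\Phi(z+u)\ge c_0\eta H(u)-2c_0\eta|z|$. Both $\Phi(z)$ and $|\Phi'(z)|$ are at most $2\eta|z|e^{|z|}$, and $4+2c_0\le5$. ∎

### D.2 Proof of the theorem

Let $\ell$ be $1$ or $\log\log n$, let $\epsilon=\epsilon_n(\ell)$, and let $P\in\mathcal P_1(D\epsilon)$. All stochastic bounds below are uniform in $P$.

**Step 1. Choose the triple.** With $b$ as in (4), put $\nu=\epsilon^2/b$. Since $\kappa>1/4$ and $n^{-1/2}\le b\le1$, we have $(b/\sqrt n)^{2\kappa}\le b^{4\kappa}\le b$. Together with $2/\kappa=4+d/s$, this gives
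$$
\epsilon\le\nu\le1,\qquad n\nu^2\ge\epsilon^{-d/s},\qquad n\epsilon^2\ge n^{1-2\kappa}.
$$

Let $J=2^{kd}$ be the largest number of this form not exceeding $n\nu^2$. Let $\lambda$ and $\mu$ be the largest integer powers of two not exceeding $\sigma\nu$ and $\ell/(4nb)$, respectively. The constant $\sigma\le1/2$ is fixed in Step 2. Then $\eta=\mu/\lambda\asymp\ell/(n\epsilon^2)\to0$. Since $b\to0$, the triple belongs to $\mathcal G_n$ for large $n$.

As $\ell/(2n\mu)\ge2b>h(\ell/n)$, implication (8) gives $\tau(\mu)\le b$. Consequently,
$$
2^{-ks}\le C\epsilon,\qquad n\lambda^2/J\le2^d\sigma^2,\qquad n\mu\tau(\mu)+n\mu^2+\eta^2J\le C\ell.\tag{11}
$$

Let $N$ be Poisson with mean $n/2$, independent of the data. Since $\Pr(N>n)\to0$ and $U_n$ is a maximum over $N\le n$, it suffices to bound $\inf_\Theta\log S_N$ from below.

**Step 2. Decompose the statistic.** For the cells $A_1,\dots,A_J$ and $\theta\in\Theta^+$, put
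$$
u_j=\frac{n\lambda}2E(Z_\theta1_{A_j}),\qquad V_j=\sum_{i\le N:\,X_i\in A_j}\log(1+\lambda Z_{\theta i})-u_j,\qquad W=\sum_{i\le N}Z_{\theta i}-\frac n2EZ_\theta.
$$
For real $t$,
$$
\log Ee^{tV_j}=\frac n2E\big[1_{A_j}\{(1+\lambda Z_\theta)^t-1-t\lambda Z_\theta\}\big].
$$
The expression in braces is at most $C_t\lambda^2\bar Z^{|t|+2}$ in absolute value. By (10) and (11),
$$
Ee^{V_j}=1,\qquad|\log Ee^{tV_j}|\le C_t\sigma^2,\tag{12}
$$
with $C_t$ independent of $\sigma$. Using $z^2\le e^z+e^{-z}-2$ and the Cauchy–Schwarz inequality, we can fix $\sigma$ so that $5E(|V_j|e^{|V_j|})\le c_0/2$.

Define
$$
H_\theta=\sum_jH(u_j),\qquad \xi_j=\{\varphi'(V_j)-\eta\}\bar u_j-5\eta\bar u_j^2|V_j|e^{|V_j|},
$$
$$
\Xi(\theta)=\sum_j\{\varphi(V_j)-E\varphi(V_j)\}-\mu W.
$$
Because $\varphi(z)\ge\eta(e^z-1)-\eta^2(e^z-1)^2$, (12) gives $E\varphi(V_j)\ge-C\eta^2$. Also, $\mu\sum_iZ_{\theta i}=\eta\sum_ju_j+\mu W$ and $\mu^2\sum_i\bar Z_i^2=O_p(\ell)$. Hence (6), (11) and Lemma 2 yield, simultaneously for all $\theta$,
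$$
\log S_N(\theta)\ge c_0\eta H_\theta+\sum_j\xi_j+\Xi(\theta)-O_p(\ell).\tag{13}
$$

**Step 3. Bound the signal.** For large $D$ and $\theta\in\Theta$, Lemma 1 and (11) give $J^{-1}\sum_j|u_j|\ge cD\epsilon/\nu$. Apply Jensen's inequality, the bound $H(tu)\ge tH(u)$ for $t\ge1$, and $\epsilon/\nu\le1$. We obtain
$$
H_\theta\ge cDJ\epsilon^2/\nu^2\ge cDn\epsilon^2\ge n^{1-2\kappa},\qquad \eta H_\theta\ge cD\ell.\tag{14}
$$

**Step 4. Bound the fluctuations.** Since $|\varphi'(z)-\eta e^z|\le2\eta^2e^z|e^z-1|$, (12) and the choice of $\sigma$ give
$$
E\xi_j\ge-C\eta^2-c_0\eta H(u_j)/2,\qquad\|\xi_j\|_p\le C_p\eta|\bar u_j|.
$$
By (9) and Markov's inequality,
$$
\Pr\Big\{\sum_j(\xi_j-E\xi_j)<-c_0\eta H_\theta/4\Big\}\le C_pH_\theta^{-p/2}.
$$
Fix $p$ with $p(1-2\kappa)/2>m+2$. By (14) and a union bound, with probability tending to one,
$$
\sum_j\xi_j\ge-\tfrac34c_0\eta H_\theta-C\ell\qquad\text{for all }\theta\in\Theta_n.\tag{15}
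$$

We turn to $\Xi$. The vector $\nabla V_j$ has mean
$$
-\frac{n\lambda^2}2E\Big(1_{A_j}\frac{Z_\theta\nabla Z_\theta}{1+\lambda Z_\theta}\Big)=O(1).
$$
The cumulants of order $i\ge2$ of its coordinates are $O(n\lambda^i/J)=O(1)$. So all its moments are bounded. The same holds for $W/\sqrt n$ and its gradient.

Moreover, $|\varphi(z)|\le2\eta|e^z-1|$ and $0\le\varphi'(z)\le2\eta e^z$. By (9), (11) and (12),
$$
\|\Xi(\theta)\|_p+\|\nabla\Xi(\theta)\|_p\le C(\eta\sqrt J+\mu\sqrt n)\le C\sqrt\ell,\qquad\theta\in\Theta^+.
$$
As $p>m+2$, the Sobolev inequality gives $\sup_{\Theta^+}|\Xi|^p\le C\int_{\Theta^+}(|\Xi|^p+\|\nabla\Xi\|^p)$. Therefore $\sup_{\Theta^+}|\Xi|=O_p(\sqrt\ell)$.

**Step 5. Combine the bounds.** The function $\log S_N$ is Lipschitz in $\theta$ with constant $2\sum_{i\le N}\bar Z_i=O_p(n)$. Passing from $\Theta_n$ to $\Theta$ thus costs $O_p(1)$. By (13)–(15),
$$
\inf_\Theta\log S_N\ge cD\ell-O_p(\ell),
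$$
where the $O_p$ bound does not depend on $D$. The threshold $\log(|\mathcal G_n|/a)$ is $O(\log\log n)$ for the full grid and $O(1)$ for a single triple. Taking $D$ large proves both claims. ∎

## E Proof of Theorem 4

Put $\epsilon=\epsilon_n^*$, and let $J=2^{kd}$ be the largest number of this form not exceeding $\epsilon^{-d/s}$. Since $\epsilon\ge n^{-\kappa}$ and $s>d/4$, we have $J\le n^{1-c}$. The cells are again $A_1,\dots,A_J$.

### E.1 Lower bound

Let $\sigma\le1/4$ be a small constant and $v_0=\sigma\epsilon$. The constants below do not depend on $\sigma$.

**Step 1. Define a family of laws.** Fix $\theta_0\in\Theta$ with $|\gamma_0|=\Gamma$, and any smooth function $q:[0,1]^d\to[0,1]$. Put
$$
\pi_\theta^*(x)=\big[1+e^{\alpha+\beta^\top r(x)}\{1-q(x)+q(x)e^\gamma\}\big]^{-1}.
$$
For a uniformly small function $v$, define $P_v$ as follows. The covariate is uniform, $\Pr(R=1\mid x)=\{1+v(x)\}\pi^*_{\theta_0}(x)$, and $Y$ is Bernoulli with mean $q(x)$ among respondents. Under $P_v$,
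$$
\delta_\theta=w_\theta\{(1+v)\pi_{\theta_0}^*/\pi_\theta^*-1\}.\tag{16}
$$
In particular, $P_0$ is generated by $\pi_{\theta_0}$ and a full-data outcome law $F_0(\cdot\mid x)$ on $\{0,1\}$.

Take $v=\sum_jV_j\psi_j$. Here $\psi_j$ is a fixed nonzero smooth bump with values in $[0,1]$, rescaled to have support inside $A_j$. The $V_j$ are drawn independently from a prior $\Pi_0$ or $\Pi_1$. Step 4 constructs priors, with supports shrinking to zero, that have the following properties.

- (a) $\Pi_0$ is supported on $(-\infty,0]$, and $\int|t|\,d\Pi_0\le C\sigma h_n$.
- (b) $\int|t|\,d\Pi_1\le C\sigma\epsilon$, and $\Pi_1$ has two atoms of mass at least $1/16$ that are at least $v_0$ apart.
- (c) For a Poisson sample of mean $2n$, the two mixtures are within $C\sigma^2+o(1)$ in total variation.

**Step 2. Under $\Pi_0$, the law is close to a null law.** By (a), $\int|v|\le\sqrt\sigma h_n$ except with probability $C\sqrt\sigma$. Fix such a $v$. Choose $t$ with $\min\{G(t),e^{\Gamma t}/n\}\ge h_n/2$, and put $y_0=t\operatorname{sign}(\gamma_0)$.

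Given $X=x$, set $Y=y_0$ with probability $|v(x)|$, and otherwise draw $Y$ from $F_0(\cdot\mid x)$. Generate $R$ from $\pi_{\theta_0}$. Assumption 1 holds, because $G(1)=1$ and $\int|v|\le G(t)$. The resulting null law differs from $P_v$ in total variation by at most
$$
\int|v(x)|\pi_{\theta_0}(x,y_0)\,dx\le C\sqrt\sigma h_ne^{-\Gamma t}\le C\sqrt\sigma/n.
$$
So a level-$a$ test rejects with probability at most $a+C\sqrt\sigma$ under the $\Pi_0$ mixture.

**Step 3. Under $\Pi_1$, the law is an alternative.** Conditions 1 and 2 hold for $M\ge2$. By (b), $J^{-1}\sum_j|V_j|\le\epsilon$ except with probability $C\sigma$. On that event, bound the finite differences of the term of (16) containing $v$ either by its $L_1$ norm or by the $L_1$ norms of its derivatives of order $\bar s$. This gives
$$
\omega(\delta_\theta,t)\le C\min(1,t^{\bar s})+C\epsilon\min\{1,(2^kt)^{\bar s}\}\le Ct^s.
$$
Hence Condition 3 holds for large $M$.

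Now fix $\theta$. Moving $V_j$ between the two atoms in (b) changes $\delta_\theta$ by at least $cv_0/J$ in $L_1(A_j)$. Thus, independently over $j$, we have $\int_{A_j}|\delta_\theta|\ge cv_0/(2J)$ with probability at least $1/16$. By Hoeffding's inequality, $\int|\delta_\theta|\ge cv_0$ except with probability $e^{-cJ}$.

Expression (16) is Lipschitz in $\theta$. A union bound over a net of $O(v_0^{-m-2})$ points extends the bound to all of $\Theta$. Hence $P_v\in\mathcal P_1(c\sigma\epsilon)$ with probability at least $1-C\sigma-o(1)$.

A Poisson sample of mean $2n$ contains at least $n$ observations with probability tending to one. By (c) and Step 2, the smallest power on $\mathcal P_1(c\sigma\epsilon)$ is at most $a+C\sqrt\sigma+o(1)$. A small $\sigma$ gives part (i), once the priors are constructed.

**Step 4. Construct the priors.** Let $\Lambda_{j,t}$ be the likelihood ratio, relative to $P_0$, of the Poisson sample in $A_j$ when $V_j=t$. The exponential formula in Appendix A.1 gives
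$$
E_{P_0}(\Lambda_{j,t}\Lambda_{j,t'})=e^{I_jtt'},\qquad I_j=2n\int\frac{\psi_j^2\pi^*_{\theta_0}}{1-\pi^*_{\theta_0}}\le\frac{Cn}J.\tag{17}
$$
There are three cases, according to which term attains the maximum in (5).

*Case $\epsilon=h_n$.* Take both priors uniform on $\{0,-v_0\}$. Properties (a)–(c) are immediate.

*Case $\epsilon=n^{-\kappa}$.* Let $\Pi_0$ be the point mass at zero, and let $\Pi_1$ be uniform on $\{\pm v_0\}$. By (17), the chi-squared divergence of the mixtures is
$$
\prod_j\cosh(I_jv_0^2)-1\le\exp(Cn^2v_0^4/J)-1\le C\sigma^4.
$$

*Remaining case.* Put $K=\lceil\log n\rceil$ and $L=c_1\sqrt{JK/n}$, with $c_1$ chosen so that $I_jL^2\le e^{-5}K$. Let $z_i=-Li^2/K^2$ for $1\le i\le K$. Since $1/\kappa=2+d/(2s)$,
$$
|z_1|\asymp\epsilon^2/h_n\ge\epsilon,\qquad\text{and so}\qquad v_0/|z_1|\le C\sigma.
$$

On the $K+3$ nodes $v_0,0,-v_0,z_1,\dots,z_K$, define the signed measure
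$$
\varrho(t)=\frac{v_0^2\prod_i|z_i|}{4\prod_{t'\ne t}(t-t')}.
$$
These are divided-difference weights, so $\varrho$ annihilates polynomials of degree at most $K+1$. For small $\sigma$,
$$
\varrho(0)=-\frac14,\qquad\varrho(\pm v_0)=\frac18\prod_i\Big(1\pm\frac{v_0}{|z_i|}\Big)^{-1}\in\Big[\frac1{16},\frac14\Big],
$$
$$
|\varrho(z_i)|=\frac{v_0^2}{4(z_i^2-v_0^2)}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{v_0^2}{4(z_i^2-v_0^2)}\cdot\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le\frac{v_0^2}{z_i^2}.
$$

The positive and negative parts of $\varrho$ have the same mass, which is at most $1/4+C\sigma^2\le1$. Add mass at zero to each to obtain probability measures $\Pi_1$ and $\Pi_0$, respectively. Properties (a) and (b) follow from
$$
\sum_i|z_i\varrho(z_i)|\le2v_0^2/|z_1|\le C\sigma^2h_n.
$$

By (17) and the matched moments,
$$
E_{P_0}\Big\{\int\Lambda_{j,t}\,d(\Pi_1-\Pi_0)(t)\Big\}^2\le4\sum_{i>K}\frac{(I_jL^2)^i}{i!}\le4\sum_{i>K}e^{-4i}\le4n^{-4}.
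$$
Summing over cells, the total variation distance is at most $Jn^{-2}\to0$. This proves (c). ∎

### E.2 Attainment

If $h_n=O(n^{-1/2})$, then $\epsilon_n(1)\asymp\epsilon_n^*$, and Theorems 1(i) and 3 apply. Suppose therefore that $h_n\ge n^{-1/2+\zeta}$. Fix an even integer $p$ with $p\zeta/2>m+2$.

**Step 1. Screen the data.** Let $\chi=1(|RY|\le\sqrt{2M\log n})$, so that $\bar Z^p\chi\le n^{o(1)}$. Let $C_*$ be the constant $C_p$ in (10). Accept $H_0$ at once if some $\chi_i=0$, or if for some $j$
$$
\frac Jn\sum_{i\le n:\,X_i\in A_j}\bar Z_i^p\chi_i>2C_*.
$$
Under an alternative, $\Pr(\chi=0)\le Mn^{-2}$. Since $J\le n^{1-c}$, the multiplicative Chernoff bound shows that the screen is passed with probability tending to one.

Call a law *regular* if
$$
\Pr(\chi=0)\le n^{-1}\log(1/a),\qquad\max_jJE(\bar Z^p\chi1_{A_j})\le4C_*.
$$
A law violating the first inequality passes the screen with probability at most $a$. By the Chernoff bound, the same holds for large $n$ if it violates the second. All alternatives are regular, so we need only consider regular laws.

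**Step 2. Choose a polynomial.** Let $K=\lfloor c_2\log n\rfloor$, with $c_2\le1$ fixed in Step 3. With $T_K$ the Chebyshev polynomial, put
$$
\Psi(z)=\frac{T_K(1+2z)-1}{2K^2z}=\prod_{i=1}^{K-1}\Big\{1+\frac z{\sin^2(i\pi/K)}\Big\},\qquad f(z)=z\{\Psi(z)-1\}.
$$
We claim that
$$
f(z)\le|z|\ \text{ on }[-1,K^{-2}],\qquad f(z)\ge cK^{-2}H(K^2z)\ \text{ on }[-1,1].\tag{18}
$$

First, $\Psi(-\sin^2t)=\sin^2(Kt)/(K^2\sin^2t)$. So $0\le\Psi(z)\le\min\{1,1/(K^2|z|)\}$ on $[-1,0)$. Second, on $[-4/K^2,0]$ all factors of $\Psi$ lie in $[0,1]$, and the first is at most $1-K^2|z|/\pi^2$. Third, for $z\ge0$, the identity $\sum_i\sin^{-2}(i\pi/K)=(K^2-1)/3$ gives
$$
1+(K^2-1)z/3\le\Psi(z)\le e^{K^2z/3}.
$$
These three facts imply (18).

**Step 3. Construct the statistic.** Take disjoint blocks $0,\dots,K$ of observations with independent Poisson sizes. Their means are $n_0=n/4$ and $n_i=n/(4K)$ for $i\ge1$. Accept if the total size exceeds $n$, an event of vanishing probability. For $\theta\in\Theta_n$, define
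$$
u_j=JE(Z_\theta\chi1_{A_j}),\qquad\hat u_{ji}=\frac J{n_i}\sum_{\text{block }i}Z_\theta\chi1_{A_j}.
$$
For each $\theta$, the $\hat u_{ji}$ are independent and unbiased for $u_j$.

Let $L=C_2\sqrt{J\log n/n}$. The variable $\hat u_{j0}$ has variance $O(J/n)$ and summands of size at most $n^{o(1)}J/n$. For large $C_2$, Bernstein's inequality and a union bound give, with probability tending to one,
$$
|\hat u_{j0}-u_j|\le L/2\qquad\text{for all }j\text{ and }\theta\in\Theta_n.
$$
We condition on block 0 and suppose that this holds. For $i\ge1$, regularity and the cumulant formula give $\|\hat u_{ji}-u_j\|_p\le C\sqrt{JK/n}\le CL$.

Put $\mathcal T(\theta)=J^{-1}\sum_j\hat f_j$, where
$$
\hat f_j=\begin{cases}\operatorname{sign}(\hat u_{j0})\,\hat u_{j1},&|\hat u_{j0}|>L/2,\\[4pt] \hat u_{j1}\Big[\displaystyle\prod_{i=1}^{K-1}\Big\{1+\frac{\hat u_{j,i+1}}{L\sin^2(i\pi/K)}\Big\}-1\Big],&|\hat u_{j0}|\le L/2.\end{cases}
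$$
In the first case, $E\hat f_j=|u_j|$ and $\|\hat f_j-E\hat f_j\|_p\le CL$. In the second, $|u_j|\le L$ and $E\hat f_j=Lf(u_j/L)$. Independence then gives $\|\hat f_j\|_p\le CL\{\Psi(C)+1\}\le LC_3^K$, with $C_3$ independent of $c_2$.

By (9), for a small enough $c_2$,
$$
\|\mathcal T-E\mathcal T\|_p\le CC_3^KL/\sqrt J\le n^{-1/2+\zeta/2}.
$$
Markov's inequality and the choice of $p$ give $\max_{\Theta_n}|\mathcal T-E\mathcal T|\le h_n$ with probability tending to one, uniformly over regular laws. The test rejects if it has not already accepted and $\min_{\Theta_n}\mathcal T>C_4h_n$.

**Step 4. Bound the size.** Consider a regular null law with true value $\theta_0$. Since $\delta_{\theta_0}=0$, and $\chi=0$ implies $R=1$,
$$
u_j(\theta_0)=-JE\{Z_{\theta_0}(1-\chi)1_{A_j}\}\le0.
$$
Define $t$ by $e^{\Gamma t}=2nh_n$. By (7), (8) and regularity,
$$
J^{-1}\sum_j|u_j(\theta_0)|=E\{Z_{\theta_0}(1-\chi)\}\le G(t)+e^{\Gamma t}\Pr(\chi=0)\le Ch_n.
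$$

At a point of $\Theta_n$ within $1/n$ of $\theta_0$, each $u_j$ changes by at most $4C_*/n\le LK^{-2}$. The first bound in (18) then gives $E\mathcal T\le Ch_n$ at that point. For large $C_4$, the rejection probability tends to zero uniformly over regular null laws. Together with Step 1, this gives level $a$ for large $n$.

**Step 5. Bound the power.** Let $P\in\mathcal P_1(D\epsilon)$. By the Cauchy–Schwarz inequality, $E\{\bar Z(1-\chi)\}\le C/n$. For large $D$, Lemma 1 therefore gives $J^{-1}\sum_j|u_j|\ge cD\epsilon$ at every $\theta\in\Theta_n$.

By (18) and $H(z)\le2|z|$, both types of cell satisfy $E\hat f_j\ge cLK^{-2}H(K^2u_j/L)$. Jensen's inequality yields
$$
E\mathcal T\ge c\min(D\epsilon,\ D^2\epsilon^2K^2/L)\ge cDh_n.
$$
The last step uses $\epsilon\ge h_n$ and
$$
\epsilon^2K^2/L\asymp\epsilon^{1/\kappa}\sqrt n\log^{3/2}n\ge h_n.
$$
For large $D$, the test rejects with probability tending to one, uniformly on $\mathcal P_1(D\epsilon)$. ∎
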